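# The Critical Dimension of the Signflip Test for a Change in High-Dimensional Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the false alarm probability of the signflip test of Li and Gao for a change in the correlation matrix of $T$ observations of dimension $p$. The test is calibrated by flipping the sign of every data entry independently. This erases the correlations that the null hypothesis allows, so the usual argument for randomization tests does not apply. For centered Gaussian data, we show that the validity of the test has a sharp threshold at $\log p=T/(2\log T)$. Below the threshold, the test with $q$ trials has size at most $1/q+o(1)$, uniformly over all correlation matrices. At every fixed multiple of the threshold greater than one, there is an equicorrelation matrix for which the size tends to one.

**MSC:** Primary 62H15; secondary 60F10, 62G09.
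**Keywords:** Change point detection, signflip parallel analysis, correlation matrix, Anderson–Darling statistic, phase transition.

## 1 Introduction

A change point test is useful only if it rarely raises an alarm on a stable sequence. For changes in correlation this is a demanding requirement, because the common correlation matrix is an unknown nuisance parameter with $p(p-1)/2$ entries.

Wied (2017) calibrated such a test by the bootstrap in fixed dimension. Dette, Pan and Yang (2022) screened the entries of a large covariance matrix by an integrated CUSUM statistic. Li and Gao (2023) used a related statistic for correlations. Their test, called SPAD, takes its threshold from the signflip parallel analysis of Hong, Sheng and Dobriban (2020). They impose no relation between $p$ and $T$. However, their theorems concern the subsequent estimation step, and their null simulations use the identity matrix. For any other null matrix, the flipped data do not have the law of the original data. Does the test keep its size for every correlation matrix, and if so, up to what dimension?

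The inequalities of Šidák (1967) and Royen (2014) suggest that destroying dependence is conservative; see Jin, Ke and Wang (2026) for applications to testing. These inequalities require jointly Gaussian statistics, whereas SPAD is built from products of observations. Gaussian approximation of maxima under arbitrary dependence goes back to Chernozhukov, Chetverikov and Kato (2013). The recent results of Chernozhukov and Chetverikov (2026) reach $\log p=o(T^{1/3})$ for bounded summands. Marginal bootstrap calibration of $t$-statistics reaches $\log p=o(T^{1/2})$ (Fan, Hall and Yao, 2007). Cai and Jiang (2012) treat the largest sample correlation in still higher dimensions, but with independent variables. A test that permutes whole observations is exact in every dimension, through an invariance that SPAD lacks.

This paper answers the question for Gaussian data. SPAD keeps its size for all correlation matrices, including singular ones, when $\log p\le(1-\epsilon)T/(2\log T)$. The constant $1/2$ cannot be increased. The test is analyzed as it was proposed, including its centering and standardization.

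Section 2 describes the test. Section 3 gives the size bound, and Section 4 gives the failure above the threshold. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Signflip Test

Let $Y\in\mathbb R^{p\times T}$ have columns $\boldsymbol y_1,\dots,\boldsymbol y_T$. For a row $u$, put $u^c=u-\bar u\mathbf 1$ and $s_u^2=|u^c|^2/(T-1)$. For $z\in\mathbb R^T$, define the seminorm $N$ and the matrix $K$ by
$$
N(z)^2=z'Kz=\frac1{T-3}\sum_{t=2}^{T-2}\frac{t(T-t)}T\Big(\frac1t\sum_{k\le t}z_k-\frac1{T-t}\sum_{k>t}z_k\Big)^2 .
$$
A pair $e=\{i,j\}$ with rows $u,v$ has the statistic
$$
w_e=\frac{N(u^c\circ v^c)^2}{s_u^2s_v^2},
$$
where $\circ$ is the entrywise product. Let $W=\max_e w_e$.

**Algorithm (SPAD).**

1. Multiply the entries of $Y$ by independent uniform signs. Compute the statistics $\tilde w_e$ of the flipped matrix and their maximum $\tilde W$.
2. Perform this trial $q$ times independently, and let $\tau_1$ be the largest value of $\tilde W$.
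3. Declare a change if $W>\tau_1$.

**Remark 2.1.** For a standard Gaussian pair with correlation $\rho$, the product $u_tv_t$ has variance $1+\rho^2$, and its flipped version has variance $1+2\rho^2$. This favors validity but does not prove it. The product is skewed, and its skewness is of first order in $\rho$. Moreover, $\tau_1$ is computed from the same dependent data as $W$.

## 3 Size below the Critical Dimension

We work under the following null model.

**Assumption 1.** The columns of $Y$ are independent and identically distributed centered Gaussian vectors, with positive variances and correlation matrix $R=(\rho_{ij})$.

**Assumption 2.** The number $q$ is fixed, and $p=p_T\to\infty$ as $T\to\infty$.

Define
$$
\kappa_T=\frac{2\log p\,\log T}{T},\qquad \overline{\rho^2}=\binom p2^{-1}\sum_{i<j}\rho_{ij}^2 .
$$
The first theorem bounds the size with no condition on $R$.

**Theorem 3.1.** *Under Assumptions 1 and 2, if $\limsup\kappa_T<1$, then, uniformly over all correlation matrices,*
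$$
\mathbb P(W>\tau_1)\le \frac1q\,p^{-2\overline{\rho^2}}+o(1).
$$

**Remark 3.1.** When $R=I_p$, the data and the $q$ flipped matrices are exchangeable, so the size is $1/(q+1)$ apart from ties. Thus the bound $1/q$ is nearly attained. The theorem also shows that the size tends to zero whenever $\overline{\rho^2}\log p\to\infty$.

## 4 False Alarms from the Ends of the Sequence

The second theorem shows that the range in Theorem 3.1 is sharp.

**Theorem 4.1.** *Under Assumptions 1 and 2, suppose that $\kappa_T\to\kappa\in(1,\infty)$ and that $\rho_{ij}=(\log T)^{-4}$ for all $i\ne j$. Then $\mathbb P(W>\tau_1)\to1$.*

**Remark 4.1.** Informally, $w_e$ can reach a level $x$ in two ways. A small linear trend in the products has probability about $e^{-x}$. A few huge products at one end of the sequence have probability about $\exp(-\sqrt{xT/\log T})$. Among $p^2$ pairs, the second way takes over when $\kappa_T>1$.

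The linear trend is antisymmetric in time, which cancels the first-order effect of skewness. The huge products come with a logarithmic trend through the rest of the sequence, and the cube of this trend has a positive integral. Skewness then helps the original data but not the flipped data.

## 5 Conclusion

For centered Gaussian data, entrywise signflips calibrate SPAD under arbitrary correlation up to the critical dimension $\log p=T/(2\log T)$. The results are asymptotic, and the effect behind Theorem 4.1 emerges very slowly. We do not treat the cases $\kappa_T\to1$ and $\kappa_T\to\infty$, nonzero means, or non-Gaussian data. We also leave open whether $1/q$ can be replaced by $1/(q+1)$ in Theorem 3.1.

## Appendix A: Proofs of main results

By scale invariance, all variances may be taken equal to one. Put
$$
\ell=\log T,\qquad B=T/\ell,\qquad L=2\log p,\qquad \psi(y)=y-1-\log y,
$$
so that $\kappa_T=L/B$. The set $J=\{t:\min(t,T+1-t)\le Te^{-\sqrt\ell}\}$ consists of a left end and a right end. For a pair of rows, write
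$$
z=u\circ v,\qquad Q_t=\frac{u_t^2+v_t^2}2,\qquad \bar Q=\frac{\sum_tQ_t}{T-1},\qquad S=\sum_{t\in J}Q_t .
$$
The vector $z_I$ equals $z$ on $I$ and zero elsewhere. A vector is *odd* if time reversal changes its sign. Constants $c,C$ may vary, and "whp" means with probability tending to one. Uniform statements are proved along arbitrary sequences, passing to subsequences when needed.

### A.1 Auxiliary results

Part (a) below is the discrete form of the expansion of Anderson and Darling (1952).

**Lemma A.1.**

*(a) $K\mathbf 1=0$, and $K$ commutes with time reversal. Let $K_0$ annihilate $\mathbf 1$ and have the discrete orthonormal polynomials $\phi_k$, $1\le k<T$, as eigenvectors with eigenvalues $1/(k(k+1))$. Then $K\preceq\frac T{T-3}K_0$, and $K-K_0$ has trace norm $O(1/T)$.*

*(b) $-1/T\le K_{st}\le(1+o(1))/B$ and $K_{11}\sim1/B$. Also $K_{st}=o(1/B)$ unless $s,t$ lie in the same end of $J$, and $\sum_t|TK_{st}|^k\le C_kT$.*

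*(c) $\|Kz\|_\infty\le C|z|/\sqrt T$, and $N(y+z)^2\le(1+o(1))(\|y\|_1^2/B+|z|^2/2)$.*

*Proof.* Consider the form $\sum_{t=1}^{T-1}\big(\sum_{k\le t}z^c_k\big)^2/(t(T-t))$. Deleting its first and last terms and multiplying by $T/(T-3)$ gives $N(z)^2$. Each deleted term has trace $1/T$. By summation by parts, this form is dual on $\mathbf 1^\perp$ to $\sum_tt(T-t)(h_{t+1}-h_t)^2$. The operator of the latter form maps $t^k$ to $k(k+1)t^k$ plus lower powers. This proves (a).

Direct summation gives
$$
K_{st}=\frac{g_{s\vee t}+g_{T+1-s\wedge t}}{T-3}-\frac1T,\qquad g_t=\sum_{k=t\vee2}^{T-2}\frac1k\le1+\log\frac Tt, \tag{1}
$$
which implies (b). Part (c) follows from (a), (b) and the Cauchy–Schwarz inequality. ∎

We use the Bernstein inequality of Pinelis and Sakhanenko (1986). If $V_t$ are independent centered Hilbert space vectors and $|V_t|$ has subexponential norm at most $\beta_t$, then
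$$
\mathbb P\Big(\Big|\sum V_t\Big|>y\Big)\le2\exp\Big(-\frac{cy^2}{\sum\beta_t^2+y\max\beta_t}\Big). \tag{2}
$$

**Lemma A.2.** *Let $\eta_t$ be independent and centered, with bounded subexponential norms and variances at most $v_0$. Let $\Pi$ be an orthogonal projection with $\|\Pi K\Pi\|\le\lambda_0$. For fixed $\beta<1/(2v_0\lambda_0)$, $\epsilon_T\to0$ and $y^2=O(B)$,*
$$
\mathbb P\big(|\Pi K^{1/2}\eta|>y,\ \|\eta_J\|_1\le\epsilon_TB\big)\le Ce^{-\beta y^2}.
$$

*Proof.* Fix a small $\delta>0$, and split $K^{1/2}\eta$ into three parts.

The part $K^{1/2}\eta_J$ has norm $O(\epsilon_T\sqrt B)$ on the event, so it can exceed $\delta y$ only if $y=o(\sqrt B)$. Since $\sum_JK_{tt}\to0$, (2) then gives the required bound.

The projection of $K^{1/2}\eta_{J^c}$ off the top $k$ eigenvectors of $K$ has $\sum\beta_t^2\le C/k$ and $y\max\beta_t\to0$. For large fixed $k$, (2) again bounds the probability that it exceeds $\delta y$.

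After applying $\Pi$, the remaining part has dimension at most $k$, covariance at most $v_0\lambda_0I$, and coefficients $o(B^{-1/2})$. A finite net and the scalar Bernstein inequality bound its probability of exceeding $(1-2\delta)y$. ∎

**Lemma A.3.** *Let $(X,V)=\sum_t(X_t,V_t)$ be a sum of independent terms, with $X_t$ real and $V_t$ a square-summable sequence. Suppose that $x\to\infty$ and:*

- *$\mathbb EX=o(\sqrt x)$, $\operatorname{Var}X\sim2x$ and $\sum\mathbb E|X_t-\mathbb EX_t|^3=o(x)$;*
- *$\mathbb EV\to0$ and $\sum\mathbb E|V_t-\mathbb EV_t|^3\to0$;*
- *each coordinate of $V$ has covariance $o(\sqrt x)$ with $X$;*
- *the entries and trace of $\operatorname{Cov}V$ converge to those of $\operatorname{Cov}G$, for a centered Gaussian $G$.*

*Then $\sqrt{4\pi x}\,\mathbb P((X,|V|)\in\cdot)$ converges vaguely to the product of Lebesgue measure and the law of $|G|$.*

*Proof.* Let $g$ have finite support. Apply $|\mathbb Ee^{i\xi}|\le\exp(-\frac12\operatorname{Var}\xi+\mathbb E|\xi-\mathbb E\xi|^3)$ to each summand. For bounded $s$, this gives $|\mathbb Ee^{isX+i\langle g,V\rangle}|\le Ce^{-xs^2/4}$. Lyapunov's theorem and dominated convergence then yield
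$$
\sqrt{4\pi x}\,\mathbb E\big[\chi(X)e^{i\langle g,V\rangle}\big]\to\mathbb Ee^{i\langle g,G\rangle}\int\chi
$$
for integrable $\chi$ with compactly supported Fourier transform. As in the usual proof of the local limit theorem (Breiman, 1968, Chapter 10), this proves the claim for finite-dimensional projections of $V$.

For the remaining coordinates, split the indices into two sets, each carrying variance at least $x/2$ of $X$. By Berry–Esseen, either part of $X$ lies in a given unit interval with probability at most $C/\sqrt x$. It is independent of the other part of $V$. Hence, for a unit interval $I$,
$$
\sqrt x\,\mathbb P(X\in I,\ |(V-\mathbb EV)_{>k}|>\delta)\le C\delta^{-2}\operatorname{tr}\operatorname{Cov}V_{>k}.
$$
The right side vanishes as $T$ and then $k$ tend to infinity. ∎

### A.2 Proof of Theorem 3.1

We may assume $L\le B$. In Steps 1–4, $x\to\infty$ is any level with $x\le3B$. For a pair with correlation $\rho$, put $\theta=x\rho^2/(1+\rho^2)$.

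#### Step 1. An antisymmetric exponential tilt

**Lemma A.4.** *There are an odd unit vector $n$ and $\lambda>0$ with the following properties. Put*
$$
b=\lambda K^{1/2}n,\qquad \mu=\frac{\lambda\sqrt x}{T-1},\qquad r_t=\frac{b_t}{(1+\mu)^2-b_t^2}.
$$
*Then*
$$
K^{1/2}r=\frac{T\sqrt x}{T-1}\,n,\qquad \sum_t\frac{1+\mu}{(1+\mu)^2-b_t^2}=T. \tag{3}
$$
*Moreover $|n-\phi_1|\to0$, $\lambda\sim2\sqrt x$, $|b|^2\sim2x$ and $\|b\|_\infty=O(\sqrt{x/T})$.*

*Proof.* Consider the compact convex set of odd $\beta$ with $|\beta-\sqrt{2x}\,\phi_1|\le0.1\sqrt{2x}$ and $\|\beta\|_\infty\le C_1\sqrt{x/T}$. On it, define
$$
a=\frac1T\sum_t\frac1{1-\beta_t^2},\qquad r_t=\frac{\beta_t}{a(1-\beta_t^2)},\qquad \Phi(\beta)=\frac{T\sqrt x}{(T-1)N(r)}\,\frac{|\beta|}{|Kr|}\,Kr .
$$
Here $|r-\beta|=o(\sqrt x)$. Let $\vartheta$ be the angle between $\beta$ and $\phi_1$, so that $\sin\vartheta\le0.1$. By Lemma A.1, the angle between $\Phi(\beta)$ and $\phi_1$ has tangent at most $\frac13\tan\vartheta+o(1)$. The ratio $|\Phi(\beta)|/\sqrt{2x}$ lies in $[1-o(1),1/\cos\vartheta+o(1)]$. Also $\|\Phi(\beta)\|_\infty\le C\sqrt{x/T}$, with $C$ independent of $C_1$.

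For large $C_1$, Brouwer's theorem therefore gives a fixed point. There $\vartheta\to0$ and $N(r)=T\sqrt x/(T-1)$. Take $b=a\beta$, $\mu=a-1$ and $n=K^{1/2}r/N(r)$. The formula for $\mu$ follows from $\lambda N(r)=\langle b,r\rangle=T(a-1)$. ∎

Let $\Pi=I-nn'$, and define
$$
X=\langle b,z\rangle-\mu\sum_tQ_t=\lambda\big(\langle n,K^{1/2}z\rangle-\sqrt x\,\bar Q\big),\qquad V=\Pi K^{1/2}z .
$$
Let $\sigma$ be the entrywise product of the sign vectors of the two rows. Define $\tilde X,\tilde V$ by replacing $z$ with $\sigma\circ z$. Put $Z_\rho=\mathbb Ee^X$ and $\tilde Z_\rho=\mathbb Ee^{\tilde X}$. Let $\mathbb P^*$ and $\tilde{\mathbb P}^*$ have densities $e^X/Z_\rho$ and $e^{\tilde X}/\tilde Z_\rho$. Both are product measures over $t$.

A Gaussian integral gives
$$
\mathbb Ee^{b_tz_t-\mu Q_t}=D_\rho(b_t)^{-1/2},\qquad D_\rho(y)=1+2\mu-2\rho y+(1-\rho^2)(\mu^2-y^2). \tag{4}
$$
Since $b$ is odd, $Z_\rho$ is the product over $t$ of the geometric means of $D_\rho(\pm b_t)^{-1/2}$. The quantity $\tilde Z_\rho$ is the product of their arithmetic means. Expanding as $\rho\to0$, we obtain
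$$
Z_0=e^{-x+o(x)},\qquad Z_\rho=Z_0e^{(1+o(1))\theta},\qquad \tilde Z_\rho=Z_0e^{(2+o(1))\theta}. \tag{5}
$$

Still with $\rho\to0$, differentiate (4). Both $\mathbb E^*z_t-\rho$ and $\tilde{\mathbb E}^*\sigma_tz_t$ equal $r_t+o(|\rho|\sqrt{x/T})$. The means of $Q_t$ differ by $O(|\rho|\sqrt{x/T})$ from their value at $\rho=0$. By (3) and $K\mathbf 1=0$,
$$
\mathbb E^*X,\ \tilde{\mathbb E}^*\tilde X=o(\sqrt{x\theta}),\qquad |\mathbb E^*V|,\ |\tilde{\mathbb E}^*\tilde V|=o(\sqrt\theta). \tag{6}
$$

In the basis $(\phi_k)$, the Gaussian limit $G$ of the centered $V$ has independent coordinates with variances $1/(k(k+1))$, $k\ge2$. Thus
$$
\mathbb E\int_{-|G|^2}^\infty e^{-y}\,dy=\prod_{k\ge2}\Big(1-\frac2{k(k+1)}\Big)^{-1/2}=\sqrt3 . \tag{7}
$$
All tail probabilities will be compared with $\alpha_*=Z_0\sqrt{3/(\pi x)}=e^{-x+o(x)}$.

#### Step 2. The tail of an original statistic

Let
$$
U=\big(\sqrt T\bar u,\ \sqrt T\bar v,\ K^{1/2}u,\ K^{1/2}v,\ (|u|^2-|v|^2)/\sqrt T\big).
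$$
This is a sum of independent centered vectors under both $\mathbb P$ and $\mathbb P^*$. By (2), for large $C_0$ the event
$$
\Omega=\{|U|^2+N(z)^2\le C_0x,\ |\bar Q-1|\le\ell^{-1/4}\}
$$
satisfies $\mathbb P(\Omega^c)\le e^{-2x}$. We have $N(u^c\circ v^c)=N(z-\bar uv-\bar vu)$ and
$$
\bar Q-s_us_v=\frac{(s_u-s_v)^2}2+\frac{T(\bar u^2+\bar v^2)}{2(T-1)}.
$$
Hence, on $\Omega$,
$$
|s_us_v\sqrt{w_e}-N(z)|+\sqrt x\,|s_us_v-\bar Q|\le C|U|^2/\sqrt T. \tag{8}
$$

**Lemma A.5.** *For $\epsilon_T\to0$ and fixed $\gamma>0$, uniformly in $\rho\in[-1,1]$,*
$$
\mathbb P(w_e>x,\ S\le\epsilon_TB)\le(1+o(1))\,\alpha_*e^{(1+\gamma)\theta}.
$$

*Proof.* Lemma A.2 and (8) give the bound $\exp(-x/(1+\rho^2)+o(x))=\alpha_*e^{\theta+o(x)}$. This suffices unless $\rho\to0$, which we now assume. By time reversal, the probability is at most $e^{-2x}+2Z_\rho\mathbb E^*[e^{-X};F]$, where
$$
F=\Omega\cap\{w_e>x,\ S\le\epsilon_TB,\ \langle n,K^{1/2}z\rangle\ge0\}.
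$$
On $F$, (8) gives $N(z)\ge(1-o(1))\sqrt x$ and
$$
X\ge-\frac{\lambda|V|^2}{N(z)+\langle n,K^{1/2}z\rangle}-C\ell^{-1/2}|U|^2. \tag{9}
$$
Put $H=|V-\mathbb E^*V|^2+\ell^{-1/4}|U|^2$. By (6) and (9), $X\ge-2.5H-o(\theta)$ on $F$.

We claim that, for every unit interval $I$ and $y\ge0$,
$$
\mathbb P^*(F,\ X\in I,\ H\ge y)\le Cx^{-1/2}e^{-2.8y}. \tag{10}
$$
Split the indices into $k$ sets, each carrying variance at least $x/k$ of $X$, where $k$ is large and fixed. If a vector sum has norm at least $a$, then omitting a suitable one of these sets leaves norm at least $(1-1/k)a$. The omitted part of $X$ is independent of the rest, and supplies the factor $Cx^{-1/2}$ by Berry–Esseen.

Now $H\ge y$ forces either $|V-\mathbb E^*V|^2\ge0.99y$ or $|U|^2\ge0.01\ell^{1/4}y$. Both squared norms are $O(B)$ on $\Omega$. In the first case use Lemma A.2, with $\|\Pi K\Pi\|\to1/6$ and $\operatorname{Var}^*z_t\to1$. In the second case use (2). This proves (10).

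Summing (10) over unit intervals of $X$ and $H$ gives
$$
\mathbb E^*[e^{-X};F,H\ge y]\le Cx^{-1/2}e^{o(\theta)-0.3y}.
$$
If $\theta\to\infty$, take $y=0$ and use (5).

If $\theta$ is bounded, the regions $H\ge y$ and $X\ge y$ contribute at most $Cx^{-1/2}e^{-0.3y}$. On the rest of $F$, (9) gives $X\ge-|V|^2-o(1)$. Apply Lemma A.3 and (7), and let $y\to\infty$. This yields $\mathbb E^*[e^{-X};F]\le(\sqrt3+o(1))/\sqrt{4\pi x}$, and (5) finishes the proof. ∎

#### Step 3. The conditional tail of a flipped statistic

Define
$$
E_e=\{N(\sigma\circ z)>\sqrt x\,\bar Q+(xT)^{-1/4}\},\qquad \hat\alpha_e=\mathbb P(E_e\mid Y),
$$
$$
M_e=\tilde Z_\rho^{-1}\prod_t\cosh(b_tz_t)e^{-\mu Q_t}.
$$
The data have density $M_e$ under $\tilde{\mathbb P}^*$. Also $\{\tilde X>1\}\subset E_e$, and
$$
\hat\alpha_e=\tilde Z_\rho M_e\,\tilde{\mathbb E}^*[e^{-\tilde X};E_e\mid Y]. \tag{11}
$$

**Lemma A.6.**

*(a) If $\theta$ is bounded and $\gamma>0$, then $\mathbb E[M_e;\ \hat\alpha_e<(1-\gamma)\alpha_*e^{2\theta}M_e]\to0$.*

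*(b) If $\theta\to\infty$ and $\rho\to0$, then $\mathbb E[M_e;\ \hat\alpha_e<\alpha_*e^{1.5\theta}M_e]\le e^{-c\theta}$.*

*(c) Uniformly in $\rho$, $\log\hat\alpha_e\ge-x/(1+2\rho^2)-o_P(x)$.*

*Proof.* The expectations in (a) and (b) are probabilities under $\tilde{\mathbb P}^*$, and we work under that measure for these two parts.

(a) Given $Y$, the variables $\sigma_tz_t$ are independent, with means $z_t\tanh(b_tz_t)$ and variances $z_t^2\operatorname{sech}^2(b_tz_t)$. These means have variance $O(x/T)$. By (6), the conditional means of $\tilde X$ and $\tilde V$ are therefore $o_P(\sqrt x)$ and $o_P(1)$.

The conditional variances have mean $1+o(1)$ and bounded variance. Since $\|b\|_\infty\to0$ and $\max K_{tt}\to0$, the other hypotheses of Lemma A.3 hold conditionally, in probability, by the inequalities of Chebyshev and Markov. Also $\bar Q\to1$ in probability.

For bounded $\tilde X$ and $\tilde V$,
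$$
\lambda\big(N(\sigma\circ z)-\sqrt x\,\bar Q\big)=\tilde X+|\tilde V|^2+o_P(1).
$$
Here $\langle n,K^{1/2}(\sigma\circ z)\rangle>0$, and the symmetry $\sigma\mapsto-\sigma$ gives an equal contribution to $\hat\alpha_e$ from the opposite sign. Now use (5), (7) and (11).

(b) Let $\mathcal G$ be generated by $Y$ and the signs $\sigma_t$ with $|z_t|>1$. Put $m=\tilde{\mathbb E}^*[\tilde X\mid\mathcal G]$. This is a sum of independent terms with subexponential norms $O(\sqrt{x/T})$. Fix a small $\delta>0$. By (6), Bernstein's inequality and Hoeffding's inequality, outside an event of probability $e^{-c\theta}$,
$$
|m|\le\delta\sqrt{x\theta},\qquad \sum_{|z_t|\le1}b_t^2z_t^2\ge cx. \tag{12}
$$
On (12), tilt the remaining signs by $e^{s\tilde X}$. For $|s|\le1$ the variance of $\tilde X$ stays in $[cx,3x]$. So some $|s|\le C(|m|+1)/x$ moves its mean to $1$. The Berry–Esseen error is $o(x^{-1/2})$. Undoing the tilt gives
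$$
\tilde{\mathbb P}^*(1<\tilde X\le2\mid\mathcal G)\ge cx^{-1/2}e^{-C\delta^2\theta}.
$$
By Markov's inequality, (12) has conditional probability at least $1/2$ given $Y$, except with probability $2e^{-c\theta}$. Conclude by (5) and (11), with $\delta$ small.

(c) For each $s$, the weighted law of large numbers gives
$$
x^{-1}\log\mathbb E[e^{s\tilde X}\mid Y]=(1+2\rho^2)s^2-2s+o_P(1).
$$
Apply the Gärtner–Ellis lower bound along subsequences on which this convergence is almost sure. ∎

**Lemma A.7.** *Fix $s>0$. Whp the following holds for all numbers $0\le a_e\le\hat\alpha_e$ with $\sum a_e=s$. We have $\mathbb P(\tilde W\le x\mid Y)\le1/s+o(1)$. If also $\max a_e\le p^{-3/2}$, then $\mathbb P(\tilde W\le x\mid Y)\le e^{-s}+o(1)$.*

*Proof.* By Bernstein's inequality, whp every row satisfies $|u|^2\le2T$ and $\sum K_{tt}u_t^2\le C$. Given $Y$ and $\sigma$, each of the two sign vectors is uniform. By Cauchy–Schwarz, centering the flipped rows changes $N(\sigma\circ z)$ by an amount with conditional mean $O(T^{-1/2})$. The product of their standard deviations is at most $\bar Q$. Hence
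$$
\mathbb P(\tilde w_e\le x\mid E_e,Y)\le C(x/T)^{1/4}\to0 .
$$
Thin the events $E_e$ by independent coins so that their probabilities are $a_e$. It suffices to bound the probability that none occurs.

The events are pairwise independent, so Chebyshev's inequality gives $1/s$. Each is also independent of the family indexed by the pairs disjoint from $e$. The Chen–Stein bound (Arratia, Goldstein and Gordon, 1989) therefore gives
$$
e^{-s}+2\sum_{e\cap f\ne\emptyset}a_ea_f\le e^{-s}+4sp^{-1/2}. \qquad ∎
$$

#### Step 4. Summing over dependent pairs

The variables $M_e$ have mean one, but they need not concentrate. The next argument adapts the quadratic replica coupling of Guerra and Toninelli (2002). It is combined with the martingale decomposition used for directed polymers by Comets, Shiga and Yoshida (2003). Put $\rho_{ef}=\max_{i\in e,j\in f}|\rho_{ij}|$.

**Lemma A.8.** *Let $\nu$ be a probability vector on a set of pairs whose correlations tend uniformly to zero. Then $\mathbb EM_e^2\le e^{Cx^2/T}$ for these pairs, and*
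$$
\mathbb E\psi\Big(\sum_e\nu_eM_e\Big)\le C\log\sum_{e,f}\nu_e\nu_f\exp\Big(\frac{Cx^2\rho_{ef}^2}T\Big)+o(1).
$$

*Proof.* Write $M_e=\prod_th_{te}$, with factors of mean one. Each factor is an even function of a Gaussian pair and has variance $O(x^2/T^2)$. The canonical correlations between the pairs $e,f$ are at most $C\rho_{ef}$. Even functions have no Hermite component of degree one, so Mehler's formula gives
$$
\operatorname{Cov}(h_{te},h_{tf})\le c_{ef}/T,\qquad c_{ef}=Cx^2\rho_{ef}^2/T.
$$
This proves the first claim.

Let $\mathcal M_t=\sum_e\nu_e\prod_{k\le t}h_{ke}$ and $a_t=-\mathbb E\log\mathcal M_t=\mathbb E\psi(\mathcal M_t)$. Let $\langle\cdot\rangle_t$ denote the average over $e$, or over independent $e,f$, with weights proportional to the terms of $\mathcal M_t$. Then
$$
a_{t+1}-a_t=\mathbb E\psi(\langle h_{t+1}\rangle_t).
$$
For $y\ge c_0$ we have $\psi(y)\le C(y-1)^2$. For $y<c_0$ we have $\psi(y)\le-\log y$. Jensen's inequality gives $-\log\langle h_{t+1}\rangle_t\le1+\mu\langle Q_{t+1}\rangle_t$ and $\mathbb Ee^{\langle Q_{t+1}\rangle_t/4}\le C$. Since $\mu\le7/\ell$, the region $y<c_0$ contributes $O(T^{-2})$ when $c_0$ is a small constant. Thus
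$$
a_{t+1}-a_t\le\frac CT\,\mathbb E\langle c_{ef}\rangle_t+O(T^{-2}).
$$
Two more applications of Jensen's inequality give
$$
\mathbb E\langle c_{ef}\rangle_t\le\mathbb E\log\langle e^{c_{ef}}\rangle_t\le\log\sum_{e,f}\nu_e\nu_fe^{2c_{ef}}+2a_t .
$$
Gronwall's inequality, with $a_0=0$, completes the proof. ∎

#### Step 5. Large values at the ends

This is the step that needs the strict inequality $\limsup\kappa_T<1$.

**Lemma A.9.** *There is $\epsilon_T\to0$ such that whp every pair with $S_e>\epsilon_TB$ has $w_e<\tilde W$.*

*Proof.* It suffices to treat a fixed $\epsilon>0$, with $L/B\to\kappa<1$. Write $S_e=S_i+S_j$, where $S_i=\frac12\sum_{t\in J}y_{ti}^2$. For fixed small $\delta>0$,
$$
\mathbb Ee^{(1-\delta)S_i}=e^{o(B)},\qquad \mathbb Ee^{(1-\delta)S_e/(1+|\rho_e|)}=e^{o(B)}. \tag{13}
$$
Hence $\max_i S_i\le L/2+o_P(B)$, which settles the case $\kappa=0$.

Let $\kappa>0$, and take $1/(2\delta)$ to be an integer. Group the pairs into cells by rounding $|\rho_e|$, $S_i/L$ and $S_j/L$ down to multiples of $\delta$. Consider a cell with rounded correlation $\rho$ and rounded sum $S\le L$. Let $e^h$ be the total number of pairs with rounded correlation $\rho$.

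Apply (13) and Markov's inequality, once to pairs and once to each of the two sets of rows. Whp the cell has at most $e^{m+O(\delta)L}$ members, where
$$
m=\min\{h-S/(1+\rho),\ L-S\}.
$$
Put $\eta=z-\rho\mathbf 1$. Membership in a cell is independent of $\eta_{J^c}$. By Lemma A.2 and a union bound, whp all members satisfy $N(\eta_{J^c})^2\le(1+\rho^2)m+O(\delta)L$.

By Lemma A.1(b) and Bernstein's inequality, whp $\|K\eta_{J^c}\|_\infty\le\delta$ for all pairs. Also $\|\eta_J\|_1\le S_e+|J|$. Using (8) with $x=L$, we obtain
$$
w_e\le\kappa S^2/L+(1+\rho^2)m+O(\delta)L .
$$
Apply Lemmas A.6(c) and A.7 to this correlation class and to the largest class. They give, whp,
$$
\tilde W\ge\max\{L,(1+2\rho^2)h\}-O(\delta)L .
$$
If $\rho^2\le S/L$, then $(1+\rho^2)m\le L-S^2/L$. If $\rho^2>S/L$, then $S^2/L\le(1+\rho^2)S/(1+\rho)$, so $(1+\rho^2)m\le(1+\rho^2)h-S^2/L$. In both cases,
$$
w_e\le\tilde W-(1-\kappa)S^2/L+O(\delta)L .
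$$
Choose $\delta$ small in terms of $\epsilon$ and $\kappa$. ∎

#### Step 6. Completion of the proof

Let
$$
W^\circ=\max\{w_e:S_e\le\epsilon_TB\},\qquad \Lambda(x)=\sum_e\mathbb P(w_e>x,\ S_e\le\epsilon_TB).
$$
The function $\Lambda$ is continuous, because each $w_e$ is a nonconstant rational function of independent Gaussian variables. By Lemma A.9, it suffices to bound $\mathbb P(W^\circ>\tau_1)$.

Assume that $L\overline{\rho^2}\to a\in[0,\infty]$. Fix $\gamma\in(0,0.1)$ and a finite $\beta$ with
$$
0<\beta<(1-2\gamma)^3e^{(1-\gamma)^2a}.
$$
For fixed $s>0$, let $x=x_s$ be the least $x\ge(1-\gamma)L$ with $\Lambda(x)\le s$. Lemma A.5 gives $x\le3L$ and
$$
\alpha_*\binom p2A\ge s-o(1),\qquad A=\binom p2^{-1}\sum_ee^{(1+\gamma)\theta_e}. \tag{14}
$$
Indeed, either $\Lambda(x)=s$, or $x=(1-\gamma)L$ and $\alpha_*p^2\to\infty$. We claim that
$$
\mathbb P(\tilde W\le x_s\mid Y)\le e^{-\beta s}+o_P(1). \tag{15}
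$$

Call the shell $\mathcal E_k=\{e:k\le\theta_e<k+1\}$ *substantial* if it carries a fraction at least $\gamma/(k+1)^2$ of the sum defining $A$. The substantial shells together carry a fraction at least $1-2\gamma$. Each of them satisfies $|\mathcal E_k|\ge cp^2Ae^{-2k}$, and hence $1\le A\le Ce^{2k}$.

On a substantial shell, take $\nu_e\propto e^{2\theta_e}$. Since $x\le6\log p$,
$$
\sum_{e,f}\nu_e\nu_fe^{x\rho_{ef}^2/6}\le Ce^{4k}p^{-2}\sum_{i,j}e^{x\rho_{ij}^2/6}\le Ce^{4k}(A+e^{x/6}/p)\le Ce^{6k}.
$$
If $k=o(x)$, then Lemma A.8, Jensen's inequality and $x/T\to0$ give
$$
\mathbb E\psi\Big(\sum_e\nu_eM_e\Big)=o(k+1). \tag{16}
$$

**The case of a substantial shell with $k\to\infty$.** If $k=o(x)$, then (16) gives $\sum\nu_eM_e\ge e^{-o_P(k)}$. The exceptional pairs of Lemma A.6(b) contribute at most $e^{-ck}$ to this sum in expectation. If instead $k\ge cx$, use Lemma A.6(c) and $2x\rho^2/(1+2\rho^2)\ge4\theta/3$. Either way, whp,
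$$
\sum_{e\in\mathcal E_k}\hat\alpha_e\ge\alpha_*|\mathcal E_k|e^{1.3k}\ge cs(k+1)^{-2}e^{0.2k}\to\infty,
$$
where the second inequality uses (14). By Lemma A.7, the left side of (15) is $o_P(1)$.

**The case where all substantial shells have bounded $k$.** Now $A$ is bounded. So the average $\bar\theta$ of all the $\theta_e$ equals $x\overline{\rho^2}-o(1)$.

For $e$ in a substantial shell, put $a_e=(1-\gamma)\alpha_*e^{2\theta_e}M_e$, provided that this is at most $\hat\alpha_e$ and that $M_e\le e^{x/10}$. Put $a_e=0$ otherwise. Then $\max a_e\le p^{-3/2}$, because $x\ge1.8\log p$. By Lemma A.6(a), the bound $\mathbb EM_e^2=e^{o(x)}$ and (16),
$$
\sum_ea_e=(1-\gamma+o_P(1))\,\alpha_*\sum_{\text{substantial}}e^{2\theta_e}.
$$
By Jensen's inequality, the last sum is at least
$$
\binom p2\big((1-2\gamma)A\big)^{2/(1+\gamma)}\ge\binom p2A(1-2\gamma)^2e^{(1-\gamma)\bar\theta}.
$$
Hence $\sum a_e\ge\beta s$ whp, by (14). Scale the $a_e$ down and apply Lemma A.7. This proves (15).

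Finally, fix an integer $k$. Let $j^*$ be the largest $j\in\{1,\dots,k\}$ with $W^\circ\le x_{j/k}$, and let $j^*=0$ if there is none. The union bound gives $\mathbb P(j^*<j)\le j/k$. The trials are independent given $Y$, so (15) implies
$$
\mathbb P(W^\circ>\tau_1)\le\mathbb Ee^{-q\beta j^*/k}+o(1)\le\frac1k\sum_{j=0}^{k-1}e^{-q\beta j/k}+o(1)\le\frac1k+\frac1{q\beta}+o(1).
$$
Let $k\to\infty$, $\gamma\to0$ and $\beta\uparrow e^a$. This proves Theorem 3.1. ∎

### A.3 Proof of Theorem 4.1

Put
$$
\rho=\ell^{-4},\qquad \Delta=T/\ell^7,\qquad L'=L+\Delta,\qquad \omega=e^{-\ell^{1/3}}.
$$
Write $y_{ti}=\sqrt{1-\rho}\,g_{ti}+\sqrt\rho\,f_t$, with independent standard Gaussian variables. Whp all original and flipped rows have sample standard deviation $1+o(1)$.

Deleting $f_t$ for $t\in J$ moves all standardized rows by $O_P(\sqrt{|J|})$, uniformly. By Lemma A.1(c), this changes all $\sqrt{w_e}$ and $\sqrt{\tilde w_e}$ by $O_P(\sqrt{\ell|J|})=o_P(\omega\sqrt B)$. We work with the modified data. Their variances are $d_t=1-\rho$ on $J$ and $d_t=1$ off $J$. It suffices to find $\xi\asymp\sqrt B$ such that, whp,
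$$
\sqrt W>(1-\omega)\xi,\qquad \sqrt{\tau_1}\le(1-2\omega)\xi. \tag{17}
$$

#### Step 1. A variational problem

Let $\mathbb P_0$ make $u_t,v_t$ independent $N(0,d_t)$ variables. Consider independent centered Gaussian pairs with variances $m_t$ and covariances $r_t$. Their relative entropy with respect to $\mathbb P_0$ is
$$
I(m,r)=\frac12\sum_t\Big[\psi\Big(\frac{m_t+r_t}{d_t}\Big)+\psi\Big(\frac{m_t-r_t}{d_t}\Big)\Big].
$$
With $\bar m=\sum m_t/(T-1)$, define
$$
\xi=\max\{N(r)/\bar m:\ I(m,r)\le L'\}.
$$
Spending the whole entropy budget at $t=1$ shows that $\xi^2\ge(1-o(1))L^2/B$.

Tilting $\mathbb P_0$ by $\exp(\langle b,z\rangle-\mu\sum Q_t)$, with $\mu\ge0$, gives such a law. It has $m_t\pm r_t=1/(d_t^{-1}+\mu\mp b_t)$. For any such tilt,
$$
I=O(B)\quad\text{implies}\quad\mu\to0,\quad\bar m\to1,\quad\langle b,r\rangle=O(B). \tag{18}
$$
To see this, put $y_\pm=(m_t\pm r_t)/d_t$. One of $y_\pm$ is at most $1/(1+d_t\mu)$, which forces $\mu\to0$. Convexity of $\psi$ gives $\bar m\to1$. Finally $y_\pm\ge1/3$, so
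$$
b_tr_t=\frac{(y_+-y_-)^2}{4y_+y_-}\le C\big(\psi(y_+)+\psi(y_-)\big).
$$

**Lemma A.10.** *We have $\xi^2\sim L^2/B$. Some maximizer satisfies $m_t\to1$ and $r_t\to0$ uniformly off $J$, and*
$$
\sum_{t\notin J}r_t\ge(2-o(1))\,T/\ell^3 .
$$

*Proof.* By Lagrange multipliers, a maximizer is a tilt with $\mu>0$ and $b=\zeta Kr$ for some $\zeta>0$. By (18), $\zeta N(r)^2=O(B)$, so $\zeta N(r)=O(\sqrt B)$. Therefore $|b_t|\le\zeta N(r)\sqrt{K_{tt}}\to0$ uniformly off $J$.

Off $J$, the $t$-th term of $I$ is at least $(1-o(1))r_t^2/2$. On $J$ it equals $|r_t|/d_t+O(\ell)$, since $1/3\le m_t-|r_t|\le1$. With $S=\|r_J\|_1$, we get $S+|r_{J^c}|^2/2\le L+o(B)$. Lemma A.1(c) now gives
$$
L^2/B-o(B)\le N(r)^2\le S^2/B+L-S+o(B).
$$
The function $S^2/B+L-S$ is convex in $S$, and $L^2/B\sim\kappa L$ with $\kappa>1$. Hence
$$
S\sim L,\qquad |r_{J^c}|^2=o(B),\qquad \xi^2\sim N(r_J)^2\sim L^2/B .
$$

Divide $J$ into four classes, according to the end and the sign of $r_t$. By Lemma A.1(b), $BN(r_J)^2$ is at most $o(L^2)$ plus the sum of the squared masses of the classes. So one class carries mass $L-o(L)$. By reversing time and replacing $r$ with $-r$ if necessary, we take it to be the positive class at the left end.

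Next, $\|Kr\|_\infty\to\kappa$, by Lemma A.1 and $\|Kr_J\|_\infty\ge N(r_J)^2/S$. Also $\|b\|_\infty\to1$, because $\max|r_t|\ge S/|J|\to\infty$. Hence $\zeta\to1/\kappa$.

View vectors as step functions on $[0,1]$, and let $P_k$ be the Legendre polynomials. By (1), in $L^2$,
$$
\ell\zeta Kr_J\to\varphi_0(s)=-\log s-1=\sum_{k\ge1}\frac{2k+1}{k(k+1)}P_k(1-2s).
$$
We have $b=\zeta Kr_J+\zeta Kr_{J^c}$, with $r_t=(1+o(1))b_t$ off $J$. The restriction of $K$ to vectors supported on $J$ has norm $o(1)$. So Lemma A.1(a) gives, in $L^2$,
$$
\ell b\to\varphi(s)=\sum_{k\ge1}\frac{2k+1}{k(k+1)-1/\kappa}P_k(1-2s).
$$
It follows that $\|r\|_1=O(B)$. By Lemma A.1(b), $\ell b$ is then bounded in $L^6$, so it also converges in $L^3$.

Legendre series of $L^3$ functions converge in $L^3$ (Pollard, 1947). Integrals of products of three Legendre polynomials are nonnegative (Adams, 1878). Comparing coefficients therefore gives $\int\varphi^3\ge\int\varphi_0^3=2$.

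Off $J$,
$$
r_t=\frac{b_t}{(1+\mu)^2}+\frac{b_t^3}{(1+\mu)^4}+O(|b_t|^5).
$$
Since $\sum_tb_t=0$, the linear terms sum to $O(|J|)$. The other terms sum to $(\int\varphi^3+o(1))T/\ell^3$. ∎

#### Step 2. The original maximum

Given $f$, the rows are independent with a common law $P_f$. Using the maximizer of Lemma A.10, define a law $P_f^*$ for a pair of rows, independent over $t$, as follows.

- For $t\in J$, let $(u_t,v_t)$ be Gaussian with mean $\sqrt{|r_t|}\,(1,\operatorname{sgn}r_t)$ and covariance $(1-\rho)I_2$.
- For $t\notin J$, put $c_t=m_t+r_t$, and take independently
$$
\frac{u_t+v_t}{\sqrt2}\sim N\big(\sqrt{2\rho}\,c_tf_t,\ c_t-2\rho c_t^2\big),\qquad \frac{u_t-v_t}{\sqrt2}\sim N(0,m_t-r_t).
$$

After averaging over $f$, we have $\mathbb Ez_t=r_t$ and $\mathbb Eu_t^2=\mathbb Ev_t^2=m_t+O(1)1_{t\in J}$. The variances of these variables sum to $O(T)$. Chebyshev's inequality gives
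$$
N(z-r)=O_P(\sqrt\ell),\qquad \bar u,\bar v=O_P(\sqrt{|J|/T}),\qquad s_u^2,s_v^2=\bar m+o_P(\omega).
$$
Hence $\sqrt{w_e}=\xi(1+o_P(\omega))$ under this law.

Let $D=dP_f^*/d(P_f\otimes P_f)$, and let $D_1,D_2$ be the two marginal density ratios. For $t\notin J$, the two coordinates above contribute mean relative entropies
$$
\tfrac12[\psi(c_t)-\rho(c_t-1)]+O(\rho^2),\qquad \tfrac12[\psi(m_t-r_t)+\rho(m_t-r_t-1)]+O(\rho^2).
$$
For $t\in J$, the contribution is $|r_t|/d_t$. By Lemma A.10, the mean of $\log D$ is
$$
I(m,r)-\rho\sum_{t\notin J}r_t+O(\rho^2T+\ell|J|)\le L-(1-o(1))\Delta .
$$
The means of $\log D_1$ and $\log D_2$ are equal. By superadditivity of relative entropy, each is at most half the mean of $\log D$. All three logarithms have variance $O(T)$. Thus the event
$$
F=\{\sqrt{w_e}>(1-\omega)\xi,\ \ D\le p^2e^{-\Delta/2},\ \ D_1\vee D_2\le pe^{-\Delta/4}\}
$$
satisfies $P_f^*(F)\to1$ in probability.

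We finish with the second moment argument of the mutual covering lemma (El Gamal and van der Meulen, 1981). Average $D1_F$ over the pairs $i\le p/2<j$ of the data. Given $f$, this average has mean $P_f^*(F)$. Identical pairs contribute $O(e^{-\Delta/2})$ to its variance. Pairs sharing one row contribute $O(e^{-\Delta/4})$, since integrating $D$ over the other row gives $D_1$ or $D_2$. The average is therefore positive whp. This proves the first part of (17).

#### Step 3. The flipped maximum

For $h=K^{1/2}n$ with $|n|\le1$, and for $a\in[1/4,4]$, put
$$
F_{h,a}(u,v)=\langle h,u\circ v\rangle-\frac{\xi\,(a|u|^2+|v|^2/a)}{2(T-1)} .
$$
Suppose that a flipped pair has $s_u,s_v\in[1/2,2]$ and $\sqrt{\tilde w_e}>(1-2\omega)\xi$. Taking $a=s_v/s_u$ and a suitable $h$ gives
$$
F_{h,a}(u^c,v^c)\ge-C\omega\sqrt B. \tag{19}
$$
Project $n$ on the top $\lceil T^{2/3}\rceil$ eigenvectors of $K$, and then replace $(n,a)$ by a point of a $1/T$-net. This changes the left side by $O(T^{1/3})$. So (19) holds for one of $\exp(CT^{2/3}\ell)$ fixed choices of $(h,a)$.

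Fix one choice, and let $\Psi(\lambda)=\log\mathbb E_0e^{\lambda F_{h,1}(u,v)}$. The corresponding tilt has $b=\lambda h$ and $\mu=\lambda\xi/(T-1)$. Its entropy $I=\lambda\Psi'-\Psi$ increases continuously from $0$ to $\infty$.

At the point $\lambda_1$ where $I=L'$, the definition of $\xi$ gives $\Psi'=\langle h,r\rangle-\xi\bar m\le0$. So $\Psi(\lambda_1)\le-L'$. For $\lambda\le\lambda_1$, (18) gives $\Psi\le\lambda\Psi'\le CB-\lambda\xi/2$. Hence $\Psi(\lambda_2)\le-L'$ for some $\lambda_2=O(\sqrt B)$.

Take $\lambda=(1-\omega)\lambda_2$. By convexity, $\Psi(\lambda)\le-(1-\omega)L'$. Also $\mu\to0$, and $b_t\to0$ uniformly off $J$.

Write $\lambda F_{h,a}(u,v)=\frac12y'Ay$ with $y=(u,v)$. Given the signs, the flipped pair is centered Gaussian, with covariance $\Sigma$ say. Let $P$ center both rows, and let $E$ project on the coordinates off $J$. Finiteness of $\Psi(\lambda_2)$ and $a+1/a\ge2$ give the first of the bounds
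$$
A\preceq\frac{1-\omega}{1-\rho}I-\frac12E,\qquad \Sigma^{-1}\succeq\frac1{1-\rho}I-3\rho E .
$$
Since $|Ey|^2\le2|EPy|^2+2|y-Py|^2$, both $\Sigma^{-1}-A$ and $\Sigma^{-1}-PAP$ have spectra in $[\omega,C]$. They differ by rank at most four. By interlacing, their determinants differ by a factor at most $\omega^{-C}$. Therefore
$$
\mathbb Ee^{\lambda F_{h,a}(u^c,v^c)}\le\omega^{-C}\,\mathbb Ee^{\lambda F_{h,a}(u,v)} .
$$

The last expectation factorizes over $t$. Each $2\times2$ determinant increases with $a+1/a$, so each factor is largest at $a=1$. On $J$ the factor is then the same as under $\mathbb P_0$. Off $J$, with the notation of (4), it equals
$$
\tfrac12\big(D_\rho(b_t)^{-1/2}+D_{-\rho}(b_t)^{-1/2}\big)=D_0(b_t)^{-1/2}(1+O(\rho^2)).
$$
By Chernoff's bound, (19) has probability at most
$$
\exp\big(-L'+O(\omega B+\rho^2T)\big)=e^{-L-\Delta+o(\Delta)}.
$$
Sum over the net, the $q$ trials and the at most $e^L$ pairs. The total tends to zero. This proves the second part of (17), and hence Theorem 4.1. ∎
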